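# Intraday Trades Profile Estimation: Counterexamples and a Short Proof of a Corrected Consistency Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theorem 1 of Sancetta (2021) states that a fused Lasso estimator recovers exactly the jumps of a piecewise constant expected intensity, and is uniformly consistent after refitting, however fast the number of bins $L$ grows relative to the number of days $n$. Both conclusions are false as stated, so no proof at full strength exists. We give elementary counterexamples and a short proof of a corrected theorem. We keep the original mixing, moment and penalty conditions, and require the jumps to lie on the grid. Let $J$ be the number of pieces and $\delta_{\max}$ the length of the longest. If $JL\ln n/n$ is negligible relative to the squared smallest jump, every true jump is found with its sign and the refitted estimator is uniformly consistent. There are no false jumps if, in addition, the true jumps alternate in sign and the penalty dominates $\sqrt{L\delta_{\max}\ln n/n}$. For independent Poisson days with a fixed positive profile, the logarithms can be dropped, and the added conditions are then also necessary.

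**Key Words:** change point; consistency; counting process; fused Lasso estimator; sign recovery.

**JEL Codes:** C14, C58.

## 1 Introduction

A trades profile gives the expected number of trades per unit of time at each time of day. Sancetta (2021) models it as a step function. The trades of $n$ days are placed in $L$ bins, a fused Lasso locates the jumps, and the profile is estimated by averaging between the estimated jumps. The main theorem of that paper says that the procedure finds exactly the true jumps and converges uniformly, with no restriction on the growth of $L$.

The theorem is false for two separate reasons. First, the fused Lasso never places a jump between two empty bins. When $L/n\to\infty$, the bins adjacent to a true jump are empty with probability going to one, and both conclusions fail. Second, if the profile moves twice in a row in the same direction, arbitrarily small noise can split the step in between. Exact recovery then fails however slowly $L$ grows.

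We therefore cannot give a simpler proof of the theorem as stated. We prove instead a corrected version for the same estimator, with added conditions that cannot be weakened in the basic Poisson case.

### 1.1 Paper Outline and Contribution

Section 2 sets out the model, the counterexamples (Proposition 1) and the corrected result (Theorem 1). It also shows that the added conditions are necessary for independent Poisson days with a fixed positive profile (Proposition 2). Section 3 gives two extensions. One removes false jumps by thresholding when the grid is not too fine. The other shows what survives for arbitrarily fine grids. Section 4 concludes, and the Appendix contains the proofs.

The proof of Theorem 1 takes two deterministic lemmas and one maximal inequality. It uses no result from Sancetta (2021) and no existing theorem on the fused Lasso. Beyond standard martingale facts, its only outside ingredient is Berbee's coupling lemma.

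### 1.2 Relation to Existing Technical Results

The argument in Sancetta (2021) rests on seven lemmas and on a sufficient condition for sign recovery taken from the proof of Theorem 2.3 in Rinaldo (2009). That condition is known to be incorrect in the Gaussian sequence model. See Harchaoui and Lévy-Leduc (2010), Qian and Jia (2012) and Rojas and Wahlberg (2014). The last two papers identify the obstruction caused by consecutive jumps of equal sign, and our second counterexample is its Poisson analogue.

On the positive side, Sardy and Monajemi (2016) obtain exact segmentation under Gaussian noise, for sufficiently large alternating jumps and a penalty proportional to the longest block. This is the closest precedent for Theorem 1(ii). Zhang (2019) derives pointwise error bounds for the fused Lasso. The level set argument in our Lemma 1 is the one used by Chatterjee (2024, Section 2) for his pointwise min-max formula, and we reproduce the case that we need. Ghoshal et al. (2026) use that formula to obtain pointwise limits for i.i.d. errors with more than two moments. Filtering the fitted jumps appears in Lin et al. (2016) and Zhang (2019). Alaya et al. (2015) study total variation estimation of a deterministic intensity.

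Our contribution is to refute the counting process statement and to determine conditions under which its conclusions hold. The proof covers the refitted estimator, dependent days and stochastic intensities with only two moments.

## 2 The Model

On day $i=1,\dots,n$ we observe a counting process with unit jumps,

$$N^{(i)}(t)=\int_0^t\lambda^{(i)}(s)\,ds+M^{(i)}(t),\qquad t\in[0,1],$$

where $M^{(i)}$ is a martingale in the natural filtration of $N^{(i)}$. The profile $h(t)=\mathbb E\lambda^{(i)}(t)$ is the same on all days. Let $\beta(m)$ be the supremum over $i$ of the beta mixing coefficient between the days up to $i$ and the days from $i+m$ onwards.

**Regularity Conditions.**

**Condition 1** *(Mixing) $\beta(m)\le c_1e^{-c_2m}$ for some constants $c_1,c_2>0$.*

**Condition 2** *(Moments) $\mathbb E|\lambda^{(i)}(t)|^2\le\bar\lambda_2<\infty$ for all $i$ and $t$.*

**Condition 3** *(Profile) $h=h_j$ on $\mathcal D_j=(\delta_{j-1},\delta_j]$, where $0=\delta_0<\dots<\delta_J=1$, $J\ge2$ and $h_{j+1}\ne h_j$.*

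**Condition 4** *(Grid) Every $\delta_j$ is a multiple of $1/L$.*

The model may change with $n$, but $c_1$, $c_2$ and $\bar\lambda_2$ are fixed. Note that $0\le h\le\bar\lambda_2^{1/2}$.

**Remarks on the Grid.** Conditions 1–3 are those of Sancetta (2021), for a profile with at least one jump. Condition 4 is used there too, and is inferred for large $L$ from the rationality of the $\delta_j$. The inference fails for $\delta_1=1/2$ and odd $L$, so we state it as a condition. Without it, an estimator that is constant on bins is constant across a true jump, and its uniform error is at least half that jump.

### 2.1 Notation

Write $|I|$ for the length of an interval and $|\cdot|_\infty$ for the uniform norm on $(0,1]$. Let $\delta_{\min}$ and $\delta_{\max}$ be the smallest and largest of the $|\mathcal D_j|$. For $1\le j<J$, put

$$\kappa_j=|h_{j+1}-h_j|,\qquad s_j=\operatorname{sign}(h_{j+1}-h_j),\qquad \kappa=\min_j\kappa_j,$$

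and set $s_0=s_J=0$. The jumps *alternate* if $s_j\ne s_{j-1}$ for all $j=1,\dots,J$.

Let $\epsilon_n=\sqrt{\ln n/n}$. If $\beta(m)=0$ for some fixed $m$, as for independent days, all our results also hold with $\epsilon_n=n^{-1/2}$. We say that the days are *Poisson* if they are independent Poisson processes with intensity $h$.

### 2.2 Estimation of the Mean Intensity

Regard $\bar N=n^{-1}\sum_iN^{(i)}$ as a measure. Let $\Delta_l=((l-1)/L,l/L]$, $Y_l=\bar N(\Delta_l)$ and $\theta_{0,l}=\mathbb EY_l$. The fused Lasso estimator is

$$\hat\theta=\arg\min_{\theta\in\mathbb R^L}\ \sum_{l=1}^L(Y_l-\theta_l)^2+2\tau\sum_{l=1}^{L-1}|\theta_{l+1}-\theta_l|. \tag{1}$$

Let $\mathcal J=\{l:\theta_{0,l}\neq\theta_{0,l-1}\}$ and $\hat{\mathcal J}=\{l:\hat\theta_l\ne\hat\theta_{l-1}\}$. The jumps of $\hat\theta$ divide $(0,1]$ into intervals that we call *estimated blocks*. The refitted estimator is

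$$\hat h(t)=\bar N(I)/|I|,\qquad I\text{ the estimated block containing }t. \tag{2}$$

The exact recovery event is

$$\mathcal R=\{\hat{\mathcal J}=\mathcal J\}\cap\{\operatorname{sign}(\hat\theta_l-\hat\theta_{l-1})=\operatorname{sign}(\theta_{0,l}-\theta_{0,l-1})\ \text{for all }l\in\mathcal J\}.$$

Sancetta (2021) writes $\theta_l$ for $\theta_{0,l}$ in this event. The two coincide for Poisson days. The condition on the penalty in that paper is

$$\epsilon_n=o(\tau),\qquad \tau<\kappa\delta_{\min}/8. \tag{3}$$

### 2.3 Failure of the Original Statement

The statement under discussion is the following.

**Claim** (Sancetta, 2021, Theorem 1). *Under Conditions 1–3, (3), $\kappa\delta_{\min}/\epsilon_n\to\infty$ and $L\to\infty$, we have $\Pr(\mathcal R)\to1$. If also $(\delta_{\min}^{-2}+J)\epsilon_n^2\to0$, then $|\hat h-h|_\infty\to0$ in probability.*

The two rate conditions listed besides (3) follow from it, because $\kappa\le\bar\lambda_2^{1/2}$ and $J\le\delta_{\min}^{-1}$. We omit them from now on.

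**Proposition 1** *Suppose that the Regularity Conditions hold, and let $\tau\ge0$ be arbitrary, possibly data dependent.*

*(i) With probability at least $1-n(h_1+h_2)/L$, the event $\mathcal R$ fails and $|\hat h-h|_\infty\ge\kappa/2$.*

*(ii) Suppose that the days are Poisson, $h$ is fixed and positive, and $n,L\to\infty$. If the jumps do not alternate, then $\limsup\Pr(\mathcal R)\le1/2$.*

For an explicit counterexample, take Poisson days with $h$ equal to $1,2,3$ on the three thirds of the day. Let $\tau=1/25$ and let $L\to\infty$ through multiples of three. All hypotheses of the Claim hold. By (ii), its first conclusion fails at every rate of growth of $L$. By (i), when $L=3n^2$ we have

$$\Pr(\mathcal R)\le 1/n,\qquad \Pr\big(|\hat h-h|_\infty\ge1/2\big)\ge1-1/n.$$

Part (i) is not special to this example. It refutes both conclusions for every fixed profile with a jump whenever $L/n\to\infty$, a regime that Sancetta (2021, Section 2.3) expressly allows.

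The faulty step is the imported assertion that Points (1)–(3) in Section A.1.2 of that paper imply $\mathcal R$. Those points only bound the size of the noise and of the penalty. Between two jumps of equal sign, $\mathcal R$ requires the centred partial sums of the noise to have one sign. No bound on their size can ensure this.

### 2.4 Consistency

The corrected result is as follows.

**Theorem 1** *Suppose that the Regularity Conditions and (3) hold.*

*(i) Suppose that*

$$\epsilon_n\sqrt{JL}=o(\kappa). \tag{4}$$

*Then, with probability going to one, $\mathcal J\subseteq\hat{\mathcal J}$ and every true jump is estimated with the correct sign. Moreover,*

$$|\hat h-h|_\infty=O_p\big(\epsilon_n(\sqrt{JL}+\delta_{\min}^{-1})\big)=o_p(\kappa),$$

*so that $|\hat h-h|_\infty\to0$ in probability.*

*(ii) Suppose that the jumps alternate and*

$$\epsilon_n\sqrt{L\delta_{\max}}=o(\tau). \tag{5}$$

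*Then (4) holds and $\Pr(\mathcal R)\to1$.*

Uniform consistency thus holds for every pattern of signs and over the whole original range of penalties. False jumps may occur, but under (4) they are harmless. For fixed $h$, condition (4) reads $L\ln n/n\to0$.

### 2.5 Necessity of the Added Conditions

**Proposition 2** *Suppose that the Regularity Conditions hold, the days are Poisson, and $h$ is fixed and positive. Let $L\to\infty$, and let (3) hold with $\epsilon_n=n^{-1/2}$.*

*(i) $|\hat h-h|_\infty\to0$ in probability if and only if $L/n\to0$.*

*(ii) $\Pr(\mathcal R)\to1$ if and only if the jumps alternate and $L/(n\tau^2)\to0$.*

*(iii) Let $L>1/\delta_{\min}$, and let $h'$ be $h$ with $\delta_1$ moved to $\delta_1+1/L$. Every estimator $\tilde h$ satisfies*

$$\Pr\nolimits_h\big(|\tilde h-h|_\infty\ge\kappa/2\big)+\Pr\nolimits_{h'}\big(|\tilde h-h'|_\infty\ge\kappa/2\big)\ge e^{-n\max\{h_1,h_2\}/L}.$$

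By (iii), changing the estimator cannot remove the restriction on $L$. We do not claim that the logarithm or the dependence on $J$ in Theorem 1 is optimal outside the setting of Proposition 2.

## 3 Extensions

### 3.1 Removing False Jumps

One thresholding step restores both conclusions of the Claim under (4), with no need for alternation or (5).

**Corollary 1** *Suppose that the Regularity Conditions, (3) and (4) hold. Choose $\gamma\le\kappa/2$ with $\epsilon_n(\sqrt{JL}+\delta_{\min}^{-1})=o(\gamma)$. Retain only those elements of $\hat{\mathcal J}$ at which $\hat h$ changes by more than $\gamma$. With probability going to one, the retained set is $\mathcal J$ and the signs are correct. The estimator (2), recomputed on the resulting blocks, has uniform error $O_p(\epsilon_n/\delta_{\min})=o_p(1)$.*

### 3.2 Arbitrarily Fine Grids

With no restriction on the growth of $L$, the estimator can still be trusted outside small neighbourhoods of the jumps. Let $d(t)$ be the distance from $t$ to $\{\delta_0,\dots,\delta_J\}$.

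**Theorem 2** *Suppose that the Regularity Conditions and (3) hold, and let $r>0$ satisfy $\epsilon_n=o(\kappa r)$. With probability going to one, every $\delta_j$ with $1\le j<J$ is within distance $r$ of an estimated jump of sign $s_j$. Moreover,*

$$\sup_{t:\,d(t)\ge r}|\hat h(t)-h(t)|=O_p(\epsilon_n/r)=o_p(\kappa).$$

By (3), $r$ can be chosen of smaller order than $\delta_{\min}$.

## 4 Conclusion

The Claim fails because the data cannot locate a jump on too fine a grid, and because the fused Lasso splits steps that lie between jumps of equal sign. The original penalty range still gives uniform consistency when the jumps lie on a grid that satisfies (4). Exact recovery follows from either thresholding, or alternation together with the larger penalty in (5).

# Appendix

## A.1 Proofs

Intervals have the form $I=(p,q]\subseteq(0,1]$, and a *grid interval* is one that is a union of bins. Define the noise and its largest increment by

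$$W(I)=\bar N(I)-\int_Ih,\qquad w=\sup_I|W(I)|.$$

For $t\in\mathcal D_j$, let $\rho(t)$ be the maximum of $|W(I)|/|I|$ over the grid intervals $I$ that contain $t$, lie in $\mathcal D_j$ and share an endpoint with $\mathcal D_j$. Put $\rho_j=\max_{t\in\mathcal D_j}\rho(t)$.

Let $x(t)=L\hat\theta_l$ for $t\in\Delta_l$. The subgradient equations for (1) read $\hat\theta_l-Y_l=z(l/L)-z((l-1)/L)$, where $z$ is a function on the grid points such that

$$z(0)=z(1)=0,\qquad |z|\le\tau,\qquad z=\begin{cases}\tau&\text{where }x\text{ jumps up},\\-\tau&\text{where }x\text{ jumps down}.\end{cases} \tag{A.1}$$

Summing these equations over a grid interval $I=(p,q]\subseteq\mathcal D_j$ gives

$$\int_I(x-h_j)=W(I)+z(q)-z(p). \tag{A.2}$$

### A.1.1 Preparatory Lemmas

The first lemma bounds the penalised fit.

**Lemma 1** *Suppose that $w\le\tau$ and $t\in\mathcal D_j$. Then*

$$|x(t)-h_j|\le\rho(t)+2\tau/|\mathcal D_j|.$$

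*Moreover, $x(t)-h_j\le\rho(t)$ unless $x(t)=\min_{\mathcal D_j}x$, and $h_j-x(t)\le\rho(t)$ unless $x(t)=\max_{\mathcal D_j}x$.*

**Proof.** Let $I=(p,q]$ be the largest interval in $\mathcal D_j$ that contains $t$ and on which $x\ge x(t)$. By (A.2),

$$|I|\,(x(t)-h_j)\le W(I)+z(q)-z(p).$$

If $p>\delta_{j-1}$, then $x$ jumps up at $p$, so $z(p)=\tau$. If $q<\delta_j$, then $x$ jumps down at $q$, so $z(q)=-\tau$. The right side is therefore at most

- $w-2\tau\le0$, if $I$ shares no endpoint with $\mathcal D_j$;
- $W(I)\le\rho(t)|I|$, if it shares exactly one;
- $\rho(t)|I|+2\tau$, if $I=\mathcal D_j$.

The last case occurs only when $x(t)=\min_{\mathcal D_j}x$. For the lower bounds, change the signs of $x$, $h$, $W$ and $z$. ■

The second lemma shows that refitting replaces $\tau$ with $w$ in this bound.

**Lemma 2** *Suppose that $\tau>0$, $w\le\tau$, and the estimated block $I=(p,q]$ containing $t$ lies in $\mathcal D_j$. Then*

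$$|\hat h(t)-h_j|\le\rho(t)+2w/|\mathcal D_j|.$$

**Proof.** We have $\hat h(t)-h_j=W(I)/|I|$. If $I$ shares an endpoint with $\mathcal D_j$, this is at most $\rho(t)$ in absolute value. Otherwise $x$ jumps at both $p$ and $q$, and both points are interior to $\mathcal D_j$.

If the two jumps have the same sign, then $z(p)=z(q)$, so $\hat h(t)=x(t)$ by (A.2). This value is neither the maximum nor the minimum of $x$ on $\mathcal D_j$. Lemma 1 then gives the bound $\rho(t)$.

If they have opposite signs, (A.2) and Lemma 1 give

$$\frac{\tau}{|I|}\le\frac{2\tau-w}{|I|}\le|x(t)-h_j|\le\rho(t)+\frac{2\tau}{|\mathcal D_j|}.$$

Multiply by $w/\tau\le1$ and use $|W(I)|\le w$. ■

The third lemma contains all the probability that Theorem 1 needs. It uses Berbee's lemma in the following form (Rio, 2000, Lemma 5.1). Let $X$ be a random element of a Polish space, $\mathcal A$ a sigma algebra, and $U$ a uniform variable independent of $\mathcal A$ and $X$ jointly. Then there is an $X^*$, measurable with respect to $\mathcal A\vee\sigma(X,U)$, that has the law of $X$, is independent of $\mathcal A$, and satisfies $\Pr(X^*\ne X)=\beta(\mathcal A,\sigma(X))$.

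**Lemma 3** *Under the Regularity Conditions,*

$$w=O_p(\epsilon_n),\qquad \max_j\rho_j=O_p\big(\epsilon_n\sqrt{JL}\big),\qquad \max_j|\mathcal D_j|\rho_j=O_p\big(\epsilon_n\sqrt{L\delta_{\max}}\big).$$

**Proof.** Take $m=\lceil2c_2^{-1}\ln n\rceil$, or a fixed $m$ with $\beta(m)=0$ when $\epsilon_n=n^{-1/2}$. Let $U_1,U_2,\dots$ be i.i.d. uniforms independent of the data. Apply Berbee's lemma to each $N^{(i)}$, with $U=U_i$ and $\mathcal A=\sigma(N^{(k)},U_k:k\le i-m)$. The resulting copies are independent within each residue class modulo $m$. They all equal the originals except with probability at most $n\beta(m)\to0$. Hence we may assume that the days are independent within each class.

Let $g$ be bounded and deterministic, and consider a class of $k$ days. Summing over that class,

$$\sum_i\int_0^tg\,(dN^{(i)}-h\,ds)=\sum_i\int_0^tg\,dM^{(i)}+\int_0^tg\sum_i(\lambda^{(i)}-h)\,ds.$$

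The first term is a sum of independent martingales. It is therefore a martingale, and its terminal second moment is $k\int g^2h$ by the usual isometry (Brémaud, 1981). By Doob's inequality, its supremum over $t$ has second moment at most $4k\bar\lambda_2^{1/2}\int g^2$. By Cauchy–Schwarz and independence, the supremum of the second term has second moment at most $k\bar\lambda_2\int g^2$.

The square roots of the class sizes sum to at most $\sqrt{mn}$. Minkowski's inequality thus gives

$$\mathbb E\sup_I\Big|\int_Ig\,dW\Big|^2\le C\epsilon_n^2\int_0^1g^2, \tag{A.3}$$

where $C$ does not depend on $g$, $n$ or the profile. Taking $g=1$ proves the first assertion.

For the others we use a rearrangement familiar from the inequality of Hájek and Rényi (1955). List the bins of $\mathcal D_j$ from either end, and let $\eta_l$ be the value of $W$ on the $l$-th bin. Put $g=1/l$ on that bin and $g=0$ outside $\mathcal D_j$, so that $\int g^2\le2/L$. For every $k$,

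$$\Big|\frac1k\sum_{l=1}^k\eta_l\Big|=\Big|\frac1k\sum_{u=1}^k\sum_{l=u}^k\frac{\eta_l}{l}\Big|\le\sup_I\Big|\int_Ig\,dW\Big|.$$

An interval of $k$ bins has length $k/L$. Applying (A.3) once for each end, we get $\mathbb E\rho_j^2\le4CL\epsilon_n^2$. Now bound each squared maximum by the sum over $j$, and use $\sum_j|\mathcal D_j|^2\le\delta_{\max}$. ■

### A.1.2 Proof of Theorem 1

**Proof of Point (i).** By Lemma 3, (3) and (4), we have $w\le\tau$ and $\max_j\rho_j\le\kappa/4$ with probability going to one. On this event, Lemma 1 gives

$$|x-h|_\infty\le\kappa/4+2\tau/\delta_{\min}<\kappa/2.$$

Hence $x$ jumps in direction $s_j$ at each $\delta_j$ with $1\le j<J$. Every estimated block then lies in some $\mathcal D_j$, and Lemma 2 gives

$$|\hat h-h|_\infty\le\max_j\rho_j+2w/\delta_{\min}.$$

Lemma 3 yields the stated rate, which is $o(\kappa)$ by (3) and (4). Finally, $\kappa$ is bounded. ■

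**Proof of Point (ii).** Since $J\delta_{\min}^2\le\delta_{\max}$, conditions (5) and (3) imply (4). Work on the event used in Point (i). There $z(\delta_j)=\tau s_j$ for $j=0,\dots,J$.

Suppose that $x$ is not constant on $\mathcal D_j$. Its maximum and minimum on $\mathcal D_j$ then differ, and Lemma 1 applied at each of them gives $|x-h_j|\le\rho_j$ throughout $\mathcal D_j$. By alternation and (A.2),

$$\tau\le\tau|s_j-s_{j-1}|\le\Big|\int_{\mathcal D_j}(x-h_j)\Big|+|W(\mathcal D_j)|\le2|\mathcal D_j|\rho_j.$$

By Lemma 3 and (5), the probability that this holds for some $j$ goes to zero. ■

### A.1.3 Proof of Proposition 1

**Proof of Point (i).** Let $a=L\delta_1$. If $x$ jumps up at $\delta_1$, then $z$ attains its maximum $\tau$ there. The subgradient equations for bins $a$ and $a+1$ then give

$$Y_a\le\hat\theta_a<\hat\theta_{a+1}\le Y_{a+1}. \tag{A.4}$$

A downward jump reverses these inequalities. So if both bins are empty on all days, $x$ does not jump at $\delta_1$. In that case $\mathcal R$ fails. Also, $\hat h$ takes the same value on both bins, which forces $|\hat h-h|_\infty\ge\kappa/2$. The probability that the two bins contain a trade is at most their expected total count, $n(h_1+h_2)/L$. ■

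**Proof of Point (ii).** Let $s_{j-1}=s_j$. On $\mathcal R$ we have $z(\delta_{j-1})=z(\delta_j)=s_j\tau$, and $x$ is constant on $\mathcal D_j$. By (A.2), that constant is $\bar N(\mathcal D_j)/|\mathcal D_j|$.

Split $\mathcal D_j$ into a left part $I_1$ and a right part $I_2$ at a grid point $u$ nearest to its midpoint. By (A.1), $s_j(z(u)-z(\delta_{j-1}))\le0$. By (A.2), this is equivalent to

$$s_j\Big(\frac{\bar N(I_1)}{|I_1|}-\frac{\bar N(I_2)}{|I_2|}\Big)\ge0.$$

The two terms are independent rescaled Poisson variables with common mean $h_j>0$. Their difference, multiplied by $\sqrt n$, has a centred nondegenerate normal limit. The probability of the inequality therefore tends to $1/2$. ■

### A.1.4 Proof of Proposition 2

Sufficiency in (i) and (ii) is Theorem 1 with $\epsilon_n=n^{-1/2}$.

For necessity, note that the two bins adjacent to $\delta_1$ are empty on all days with probability $e^{-n(h_1+h_2)/L}$. By the proof of Proposition 1(i), either conclusion therefore requires $n/L\to\infty$. This proves (i).

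In (ii), alternation is necessary by Proposition 1(ii). On $\mathcal R$, (A.2) shows that $x=h_1+(W(\mathcal D_1)+s_1\tau)/\delta_1$ on $\mathcal D_1$. Together with (A.4), or its reverse when $s_1=-1$, this gives

$$s_1(LY_a-h_1)\le(\tau+w)/\delta_1.$$

Multiply both sides by $\sqrt{n/(Lh_1)}$. The left side converges to a standard normal, because $nY_a$ is Poisson with mean $nh_1/L\to\infty$. By Lemma 3, the right side is $\tau\sqrt{n/L}/(\delta_1\sqrt{h_1})+o_p(1)$. Hence $\Pr(\mathcal R)\to1$ requires $\tau\sqrt{n/L}\to\infty$.

For (iii), let $A$ be the event that $(\delta_1,\delta_1+1/L]$ is empty on all days. It has probability at least $e^{-n\max\{h_1,h_2\}/L}$ under both profiles, and the conditional law of the data given $A$ is the same under both. Since $|h-h'|_\infty\ge\kappa$, at least one of the two error events occurs for every sample. Their conditional probabilities given $A$ therefore sum to at least one. ■

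### A.1.5 Proof of Corollary 1

By Theorem 1(i), with probability going to one all true jumps are found with their signs and $|\hat h-h|_\infty<\gamma/2$. Then $\hat h$ changes by less than $\gamma$ at each false jump, and by more than $\kappa-\gamma\ge\gamma$ at each true jump. The retained blocks are thus the $\mathcal D_j$. The error after refitting is $\max_j|W(\mathcal D_j)|/|\mathcal D_j|\le w/\delta_{\min}$, and Lemma 3 applies. ■

### A.1.6 Proof of Theorem 2

By Lemma 3, we may work on the event that $w\le\tau$ and $4w/\kappa<r$. We have $w>0$, because $\bar N$ is atomic and $h\not\equiv0$. Every interval in the definition of $\rho(t)$ has length at least $d(t)$, so $\rho(t)\le w/d(t)$.

Put $r_j=4w/\kappa_j$. Then $r_j<r$, and $r_j<\delta_{\min}/2$ by (3). At the two points $t=\delta_j\pm r_j$ we have $d(t)=r_j$, and Lemma 1 gives

$$|x(t)-h(t)|\le\kappa_j/4+2\tau/\delta_{\min}<\kappa_j/2.$$

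Hence $x$ has a jump of sign $s_j$ in $[\delta_j-r_j,\delta_j+r_j]$. This proves the first assertion.

Now let $t\in\mathcal D_j$ with $d(t)\ge r$, and let $I$ be its estimated block. If $I\subseteq\mathcal D_j$, Lemma 2 and $|\mathcal D_j|\ge2r$ give $|\hat h(t)-h_j|\le2w/r$.

Otherwise $|I|\ge r$. By the first assertion, $I$ extends past $\delta_j$ by at most $r_j$, and past $\delta_{j-1}$ by at most $r_{j-1}$. Each overhang lies in the adjacent block, so it contributes at most $4w$ to $\int_I|h-h_j|$. Therefore

$$|\hat h(t)-h_j|\le\frac{|W(I)|+8w}{|I|}\le\frac{9w}{r}.$$

In both cases the bound is $O_p(\epsilon_n/r)$ by Lemma 3. ■
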